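# Measuring Rationality without the True Value Function: A Sharp Threshold in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Storkey and He (2026) quantify the rationality of a reinforcement learning agent by its expected rational value risk. Their estimators require the optimal action-value function, or a uniform approximation to it. This paper determines how many episodes it takes to do without that input. Consider $S$ states, horizon $H$ and a fixed number $A$ of actions. We prove that $\Omega(\min\{S,\,SA^H/\log S\})$ episodes are needed even to distinguish a perfectly rational agent from one that forfeits nearly all the attainable return. The exponential rate is exact: $SA^{H+o(H)}/\log S$ episodes suffice whenever this number is below $S$. Measurement from $o(S)$ episodes therefore has a sharp threshold at horizon $\log_A\log S$. Below the stated lower bound, the term $2H\epsilon_Q$ that their estimator pays for an $\epsilon_Q$-accurate value function can be reduced to $\epsilon_Q$, and no further.

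## 1 Introduction

Reinforcement learning agents are given decisions with real consequences, and those who deploy them need to know how far their behaviour falls short of the best available. Qian et al. (2026) propose a measure for this purpose. They charge each action the optimal value that it gives up, and call the expected total charge the *expected rational value risk*.

Their empirical version of this risk is computed from the optimal action-value function $Q^*$. When $Q^*$ is unavailable, their Corollary 4 substitutes an approximation with uniform error $\epsilon_Q$ and pays $2H\epsilon_Q$. In both cases, the measurement starts from a solution to the agent's own learning problem. Finding a nearly rational policy takes $\Omega(S)$ episodes even when $H=1$. It is natural to ask whether measuring rationality is cheaper than acquiring it.

Let $T^*$ be the number of episodes needed to estimate the risk to a fixed accuracy. We prove
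$$
T^*\ge c\,\min\Big\{S,\ \frac{SA^H}{\log S}\Big\},\qquad \min\{S,T^*\}\le C\,\frac{SA^{H+o(H)}}{\log S}.
$$
The lower bound allows adaptive data collection and uses no environment shift. The upper bound holds in every tabular environment and uses independent episodes.

These bounds have three consequences. (1) Measurement is cheaper than learning when $H\le\chi\log_A\log S$ for a constant $\chi<1$. (2) From $H=\log_A\log S$ onwards, even certifying perfect rationality takes $\Omega(S)$ episodes. (3) With few episodes, the best possible coefficient of $\epsilon_Q$ is $1$.

As far as we know, neither the rate $A^H$ nor the threshold has been established before.

### 1.1 Related Works

**Rationality Measurement.** Qian et al. (2026) bound the gap between the expected and empirical risks from above. Qian and He (2026) give sampling-error bounds for a version of the risk in language model reasoning. The present paper concerns the limits that apply to every estimator.

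**Estimating the Optimal Value.** Kong et al. (2020) showed that the optimal value of a linear contextual bandit can be estimated from too few samples to learn a good policy. Lee et al. (2023) study when this is possible more generally. For tabular environments, the hard trees of Domingues et al. (2021) need horizon about $\log_AS$ to reach $S$ states. Our linear lower bound holds at an exponentially shorter horizon.

**Estimating the Unseen.** The scale $S/\log S$ comes from support size estimation (Valiant and Valiant, 2011). Our moment matching, including its change of measure, follows Wu and Yang (2019). We place it behind a combination lock with many observations per step, a device familiar from Krishnamurthy et al. (2016). Our signed weights for rare states are relatives of the smoothed Good–Toulmin estimator (Orlitsky et al., 2016).

**Planning and Polynomial Approximation.** Sparse sampling (Kearns et al., 2002) and multilevel methods (Beck et al., 2023) estimate the optimal value with a simulator, at a cost independent of $S$. We need only an estimator with the right mean, but it must use about the square root of the size of the search tree. Our recursion is inspired by the scattering analysis of NAND trees (Farhi et al., 2008). It also uses Taylor truncation in the manner of Barvinok (2016), and reward shaping (Ng et al., 1999).

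## 2 Preliminaries

**Episodic Markov Decision Process.** An environment has $S$ states, $A\ge2$ actions and horizon $H\ge2$. Its initial distribution $p_0$, kernels $p_h(\cdot\mid s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$ are unknown. An episode reveals its states and rewards. Write $Q_h^*,V_h^*$ for the optimal value functions, $v(\pi)$ for the expected return of $\pi$, and $v^*=\max_\pi v(\pi)$. The policy class contains all Markov policies.

**Training and Deployment.** The two environments coincide throughout. The lower bounds therefore also apply to any model that permits a shift.

**Conventions.** Logarithms are natural unless a base is shown. Constants may depend on $A$ and the fixed accuracy parameters, but never on $S$ or $H$.

## 3 Rationality Measures

### 3.1 Measures and Auditors

The first two definitions are those of Qian et al. (2026), specialised to this setting. We write $Q(s,\pi)$ for the average of $Q(s,a)$ over the action of $\pi$.

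**Definition 1 (expected rational value risk).**
$$\mathcal R(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,\pi)\big].$$

**Definition 2 (rational value metric).** Given $\hat Q$ and states $s_h^t$ from $T$ episodes,
$$\hat{\mathcal R}_{\rm ALG}(\pi)=\frac1T\sum_{t=1}^T\sum_{h=1}^H\Big[\max_a\hat Q_h(s_h^t,a)-\hat Q_h(s_h^t,\pi)\Big].$$

**Definition 3 (audit complexity).** An *auditor* receives a policy $\hat\pi$, plays at most $T$ episodes, and outputs a number. Its actions may depend on everything it has seen. The *audit complexity* $T^*=T^*(S,A,H,\epsilon)$ is the least $T$ for which some auditor estimates $\mathcal R(\hat\pi)$ within $\epsilon$, with probability at least $2/3$, for every environment and every $\hat\pi$.

### 3.2 Decomposition of Rational Value Risk

**Lemma 1 (Kakade and Langford, 2002).** $\mathcal R(\pi)=v^*-v(\pi)$.

*Proof.* Substitute $Q_h^*(s_h,a_h)=r_h(s_h,a_h)+\mathbb E[V_{h+1}^*(s_{h+1})\mid s_h,a_h]$ into Definition 1. The sum telescopes. ∎

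The second term can be estimated from $O(H^2/\epsilon^2)$ episodes of $\hat\pi$. The difficulty lies in $v^*$.

## 4 Measurement Theory

### 4.1 Lower Bound

**Theorem 1 (lower bound).** Fix $A\ge2$ and $\delta\in(0,1)$. There are $c>0$, $H_0$ and $S_0$ such that the following holds for all $H\ge H_0$ and $S\ge S_0$. There are a policy $\hat\pi$ and two priors on environments, with all returns in $[0,1]$, such that:

1. under the first prior, $\mathcal R(\hat\pi)=0$ with probability at least $0.99$;
2. under the second, $\mathcal R(\hat\pi)\ge1-\delta$ with probability at least $0.99$;
3. for every auditor using $T\le c\min\{S,SA^H/\log S\}$ episodes, the two laws of its observations are within total variation distance $0.01$.

Taking $1-\delta>2\epsilon$ gives $T^*\ge c\min\{S,SA^H/\log S\}$ for every fixed $\epsilon<1/2$. The proof is in Appendix A.

**Proof Sketch.** The audited policy takes a small sure reward. Whether this is rational depends on a final stage whose value takes $\Omega(S/\log S)$ visits to estimate. That stage lies behind a sequence of locks. At each lock, the state is drawn uniformly and has its own secret action. An auditor that has seen few states must usually guess, so each lock divides its traffic by nearly $A$.

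### 4.2 Upper Bound

**Theorem 2 (upper bound).** Fix $A\ge2$ and $\epsilon,\alpha\in(0,1)$. There is a constant $C$ such that, whenever $CA^{(1+\alpha)H}\le\log S$,
$$T^*\le CA^{(1+\alpha)H}\frac{S}{\log S}.$$
The auditor uses only independent episodes of the uniform policy and of $\hat\pi$.

In the sublinear range, no environment is harder than the locks by more than a subexponential factor in $H$. The proof is in Appendix B.

**Proof Sketch.** Suppose first that we could sample transitions at will, paying a charge inversely proportional to how often the uniform policy visits them. Exploring one full search tree then has expected charge $O(A^H)$. We give the root a budget $B_0\approx A^H$ and split it among actions according to their estimated needs. This changes the optimal value only slightly.

Next we construct a signed estimator for the budgeted process. It makes about $\sqrt{B_0/b}$ calls with budget near $b$. It comes from a holomorphic version of the Bellman recursion. One application removes a fraction of order $H^{-\beta}$ of the uncertainty, where $\beta<1$, and multiplies the cost by a polynomial in $H$. Repeating it therefore costs only $e^{o(H)}$.

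Finally we reproduce the calls from ordinary episodes, exactly in expectation. With $T$ episodes, the weights have size $\exp(A^{H+o(H)}S/T)$. Averaging overcomes them as long as they are a small power of $S$.

### 4.3 Main Result

**Theorem 3 (sharp threshold).** Fix $A\ge2$ and $\epsilon\in(0,1/2)$, and let $S\to\infty$. If $H=(\chi+o(1))\log_A\log S$ with $0<\chi<1$, then
$$T^*=\frac{S}{(\log S)^{1-\chi+o(1)}}.$$
If $H\ge\log_A\log S$, then $T^*=\Omega(S)$.

*Proof.* Both lower bounds follow from Theorem 1. For the upper bound, apply Theorem 2 with arbitrarily small $\alpha$ satisfying $(1+\alpha)\chi<1$. ∎

### 4.4 Measurement with an Approximate Value Function

The term $2H\epsilon_Q$ is tight for the rational value metric itself. Take one state, reward $2\epsilon_Q$ for action 1, and reward $0$ otherwise. Set $\hat Q_h(s,a)=Q_h^*(s,1)-\epsilon_Q$ for all $a$. A policy that never plays action 1 has metric $0$ and risk $2H\epsilon_Q$.

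An auditor that observes the returns of $\hat\pi$ can do better.

**Corollary 4 (optimal approximation term).** Suppose the auditor also receives $\hat Q$ with $\max_h\|\hat Q_h-Q_h^*\|_\infty\le\epsilon_Q$, where $0<\epsilon_Q\le1/2$.

1. From $T$ episodes of $\hat\pi$, it can achieve error at most $\epsilon_Q+H\sqrt{2\log(2/\delta)/T}$ with probability at least $1-\delta$.
2. For $S,H,T$ as in Theorem 1, no auditor guarantees error below $(1-\delta)\epsilon_Q$ with probability $2/3$.

The proof is in Appendix C.

## 5 Conclusions and Future Works

Rationality can be measured without learning the true value function, but the saving is only a factor $\log S/A^{H+o(H)}$. It disappears at horizon $\log_A\log S$. For longer horizons, measurement from $o(S)$ episodes requires further information, such as an accurate value function or a restricted class of environments.

**Finer Asymptotics.** We have not determined the factor $e^{o(H)}$, the dependence on $\epsilon$, or the behaviour when $A$ grows with $S$.

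**Practical Auditors.** The upper bound has large constants and has not been tested experimentally. A practical estimator for short horizons remains to be found.

## Appendix A. Proof of Theorem 1

Put $\gamma=\delta/1000$, $L=\lceil\log S\rceil$ and $b=1/\gamma+8L^2/\gamma^2$. Let $k$ be the least integer with $A^k\ge2/\gamma^2$, and set $H_0=k+2$.

**Lemma 2 (moment matching).** There are variables $U^{(0)},U^{(1)}\in\{0\}\cup[1,b]$ with mean $1$ and equal first $L$ moments, such that
$$\Pr(U^{(0)}>0)\le\gamma,\qquad\Pr(U^{(1)}>0)\ge1-\gamma.$$

*Proof.* Let $y_0,\dots,y_L$ be the extremal points of the Chebyshev polynomial $T_L$, transplanted to $[1/\gamma,b]$. Let $\ell_i$ be the value at $1$ of the $i$th Lagrange basis polynomial. Then $P(1)=\sum_i\ell_iP(y_i)$ for every polynomial $P$ of degree at most $L$.

The $\ell_i$ alternate in sign, so
$$\sum_i|\ell_i|\le T_L\Big(1+\frac{\gamma}{4L^2}\Big)\le\cosh\sqrt{\gamma/2}\le1+\gamma.$$
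The measures $\sum_i\ell_i^+\delta_{y_i}$ and $\delta_1+\sum_i\ell_i^-\delta_{y_i}$ have equal moments of orders $0,\dots,L$. Normalise them to obtain the laws of $X^{(0)}$ and $X^{(1)}$. Then $X^{(0)}\ge1/\gamma$ and $\Pr(X^{(1)}=1)\ge1-\gamma$.

In each case, let $U=X$ with probability $1/X$, and $U=0$ otherwise. The claims follow from $\mathbb EU^j=\mathbb EX^{j-1}$ for $j\ge1$, and $\Pr(U>0)=\mathbb E[1/X]$. ∎

**The environments.** One state is an absorbing sink, and the other $m=S-1$ are *live*. Unspecified rewards are zero. Prior $z\in\{0,1\}$ is as follows.

- At step 1 the state is fixed. Action 1 pays $\delta/2$ and leads to the sink. Other actions lead to a uniform live state. The policy $\hat\pi$ always plays action 1.
- Steps $2,\dots,H-k$ are locks. At each lock, every live state has an independent uniform key action. Other actions lead to the sink. The key leads to a uniform live state, except at the last lock.
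- There are $M=\lfloor m/A^{k-1}\rfloor$ roots, carrying independent copies $U_s$ of $U^{(z)}$. At the last lock, the key leads to root $s$ with probability proportional to $1+\gamma U_s$.
- Each root starts its own deterministic tree of $k$ decisions. Given $U_s$, the tree's $A^k$ final state-action pairs, called leaves, receive independent Bernoulli rewards of mean $\gamma U_s/(1+\gamma U_s)$. These rewards are drawn once and then fixed.

**The risks.** Let $g$ be the probability that the selected root has a rewarded leaf. Lemma 1 gives $\mathcal R(\hat\pi)=(g-\delta/2)_+$.

Any set $E$ of roots has selection probability at most $(|E|+\gamma\sum_sU_s)/M$. A root with $U_s\ge1$ has no rewarded leaf with probability at most $e^{-A^k\gamma/2}\le\gamma$. Hence $\mathbb Eg\le2\gamma$ under prior 0, and $\mathbb E(1-g)\le3\gamma$ under prior 1. Markov's inequality at level $\delta/2$ proves parts 1 and 2.

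**Lemma 3 (traffic through the locks).** Let $j=\min\{H-k-1,\lfloor\log_A\log S\rfloor\}$ and $T=\lfloor c_1SA^j/\log S\rfloor$, for a constant $0<c_1\le1/(8A)$. With probability $1-o(1)$, at most $e^2c_1S/\log S$ of an auditor's $T$ episodes reach a root.

*Proof.* Consider the first $\lfloor t\rfloor$ arrivals at a lock. Given the past, each meets a state previously seen at that lock with probability at most $t/m$. At a new state it passes with probability $1/A$. The number of passes is therefore stochastically dominated by $\mathrm{Bin}(\lfloor t\rfloor,1/A+t/m)$. By Chebyshev's inequality, it exceeds $t/A+2t^2/m$ with probability at most $m^2/t^3$.

Set $t_0=T$ and $t_{i+1}=(t_i/A)(1+2At_i/m)$. Since $2AT/m\le1/2$, we have $t_{i+1}\le3t_i/4$. Thus
$$t_j\le TA^{-j}\exp\Big(\sum_i2At_i/m\Big)\le e^2TA^{-j}.$$
Also $t_i\ge TA^{-j}=\Omega(S/\log S)$ for $i\le j$. A union bound over the first $j=O(\log\log S)$ locks finishes the proof. ∎

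**Indistinguishability.** Put $\tau=L/(2e^3b)=\Theta(1/\log S)$. For each root $s$, independently create $\mathrm{Poi}(\tau U_s)$ tokens $(s,1)$ and $\mathrm{Poi}(\tau/\gamma)$ tokens $(s,0)$. Shuffle all tokens.

Given the $U_s$, this is an i.i.d. sequence of independent Poisson length. The root of a token has the required selection law, and its bit has the law of a fresh leaf reward at that root. We can therefore simulate the environment by using one token for each episode that reaches a root. The token selects the root. If the auditor then chooses a new leaf, the token's bit becomes that leaf's reward. Otherwise we repeat the recorded reward.

This simulation is exact until the tokens run out, and its rule is the same under both priors. There are at least $\tau M/(2\gamma)=\Omega(S/\log S)$ tokens with probability $1-o(1)$. For small enough $c_1$, Lemma 3 shows that they run out with probability $o(1)$.

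It remains to compare the token counts. Expand $e^{-x}x^i/i!$ in powers of $x$. The moments of order at most $L$ cancel, so the two mixtures of $\mathrm{Poi}(\tau U^{(z)})$ are within total variation distance
$$\sum_{n>L}\frac{(2\tau b)^n}{n!}\le\sum_{n>L}e^{-2n}\le S^{-2}.$$
Summing over roots gives at most $1/S$. The observation laws are therefore $o(1)$ apart, uniformly in $H$ and the auditor. The $T$ of Lemma 3 has order $\min\{S,SA^H/\log S\}$, which proves part 3. ∎

## Appendix B. Proof of Theorem 2

Put $\sigma=1/2+\alpha/4$, $\beta=1/(2\sigma)<1$ and $B_0=27HA^{H+1}/\epsilon$. The constant $C$ may change between lines. Since $H\ge2$, a factor $H^C$ absorbs constants.

### B.1 Planning with Signed Programs

**Definition 4 (budgeted process).** A *budgeted process* is a finite decision process with $A$ actions. Each state $y$ has a budget $B(y)\in[1,B_0]$ and shares $B_a(y)\ge0$, with $\sum_aB_a(y)\le B(y)$.

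An action with share below $1$ is *closed*: it ends the process without reward. Any other action is *open*: it yields a random reward $r\in[0,1]$ and a random state $y'$ with $B(y')=B_a(y)$. Every path has at most $H+1$ open actions. Write $V(y)$ for the optimal value.

**Definition 5 (program).** A *program* is a randomised procedure that starts at a state and outputs a real number. It sees budgets and shares, but does not know the transition laws. It may *call* an open action at any state it has obtained, receiving an independent draw of $(r,y')$. A call with share $b$ has *price* $b^\sigma$.

A program has *cost* at most $D$ if, for all responses consistent with Definition 4, its total price is at most $D$ and its output has absolute value at most $e^D$.

**Lemma 4 (planning).** There is one program that, in every budgeted process and from every state $y$, has mean within $\epsilon$ of $V(y)$ and cost at most $\exp(CH^\beta\log^2H)\,B(y)^\sigma$.

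*Proof.* Suppose a program has mean $U(y)$ and cost at most $\mu B(y)^\sigma$, where $\mu\ge3$. Suppose also that $0\le U-V\le\Delta$ at all states, where $\epsilon\le\Delta\le H+1$. We construct a program with a smaller $\Delta$.

**Step 1: parameters.** Let $\Lambda=8+\log((A+3)(H+2))$, and define
$$\kappa(u)=\Big(\frac{u+\Lambda}{\log B_0+2\Lambda}\Big)^\beta,\qquad t(u)=\frac1{\kappa'(u+\Lambda)},\qquad K(u)=t(u)\kappa(u+\Lambda)=2\sigma(u+2\Lambda).$$
The function $\kappa$ is increasing and concave. For $0\le u\le\log B_0$ and $u\le u'\le u+\Lambda$, it follows that
$$\kappa(u')\le1,\qquad t(u)\le t(u'),\qquad t(u)\big(\kappa(u')-\kappa(u)\big)\ge u'-u.\tag{1}$$
Also $t(u)\le CH$, $t(0)\kappa(0)\ge\Lambda\ge8$ and $\kappa(0)\ge H^{-\beta}/C$.

**Step 2: the residual.** Put $\xi=(U-V)/\Delta\in[0,1]$. For an open action at $y$, let
$$g_a=\frac{U(y)-\mathbb E[r+U(y')]}{\Delta},\qquad\bar\xi_a=\mathbb E\,\xi(y').$$
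For a closed action, let $g_a=U(y)/\Delta$ and $\bar\xi_a=0$. The Bellman equation becomes
$$\xi(y)=\min_a(g_a+\bar\xi_a).\tag{2}$$

The map $\phi(z)=\tanh(z/2)$ sends the strip $\Sigma=\{|\operatorname{Im}z|<\pi/2\}$ conformally onto the unit disc. We have $|t(u)g_a|\le R$ for some $R=H^C$. Since $\phi$ is bounded on $\Sigma$, Bernstein's theorem gives error $O(Re^{-cd/R})$ for its degree-$d$ Chebyshev truncation on $[-R,R]$.

Hence some real polynomial $\mathsf P$ approximates $\phi$ there within $e^{-R-\Lambda}/8$, has degree at most $H^C$, and has absolute coefficient sum at most $\exp(H^C)$. Define $\theta_a=\mathsf P(t(u)g_a)$. Since $\phi'(x)\ge e^{-|x|}/2$,
$$|\theta_a|<1,\qquad|\phi^{-1}(\theta_a)-t(u)g_a|\le e^{-\Lambda}.\tag{3}$$

One call and two runs of the current program estimate $g_a$ without bias. Products of independent repetitions estimate its powers. Thus $\theta_a$ is the mean of a program of cost at most $H^{C_1}\mu B(y)^\sigma$, for a constant $C_1$.

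**Step 3: a holomorphic recursion.** Fix a starting state $y_0$. Call $(y,u)$ *admissible* if $u\ge0$ and $B(y)\le B(y_0)e^{-u}$. For such a pair, set
$$u_a=u+\min\Big\{\Lambda,\log\frac{B(y)}{B_a(y)}\Big\},\qquad\ell(u)=\big\lceil H^{C_1}\mu B(y_0)^\sigma e^{-\sigma u}\big\rceil,\qquad\omega(u)=\phi\Big(\frac{K(u)}2+\Lambda\Big).$$
Every successor pair $(y',u_a)$ is admissible. The integer $\ell(u)$ bounds both $B(y)^\sigma$ and the cost of $\theta_a$. Moreover,
$$\sum_ae^{-(u_a-u)}\le1+Ae^{-\Lambda}.\tag{4}$$

We define functions $G(y,u)$ of a complex variable $w$, working backwards from the end of the process. Below, $t,K,\ell,\omega$ are evaluated at $u$. Set $X_a=0$ for a closed action, and $X_a=\frac{t(u)}{t(u_a)}\mathbb E\,G(y',u_a)$ for an open one. Then set
$$\Gamma_a=\omega w^{2\ell}\phi\Big(X_a-\frac K2\Big),\qquad Z_a=\frac K2+\phi^{-1}\Big(\omega w^{2\ell}\frac{\theta_a+\Gamma_a}{1+\theta_a\Gamma_a}\Big),\qquad G(y,u)=-\log\sum_ae^{-Z_a}.$$

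Put $D_1=2e^{3\Lambda}H^{C_1}\mu B(y_0)^\sigma$. For every admissible pair,
$$\log(1/\omega)\ge2e^{-K/2-\Lambda}\ge2e^{-\sigma u-3\Lambda}\ge2\ell/D_1.$$
So $|\omega w^{2\ell}|<1$ on the disc $|w|<e^{1/D_1}$.

By induction, $G(y,u)$ is holomorphic on this disc with values in $\Sigma$. Indeed, averaging and scaling by a number in $[0,1]$ preserve $\Sigma$. The Möbius map with parameter $\theta_a$ preserves the unit disc. Finally, all the $e^{-Z_a}$ lie in the right half-plane, and so does their sum.

**Step 4: the value at $w=1$.** We claim that
$$t(u)\big(\xi(y)-1+\kappa(u)\big)-1\le G(y,u)\big|_{w=1}\le t(u)\xi(y)+1.\tag{5}$$
At $w=1$, the addition formula for $\tanh$ gives $Z_a=\mathsf C(\phi^{-1}(\theta_a)+\mathsf C(X_a))$, where
$$\mathsf C(x)=\frac K2+\phi^{-1}\Big(\omega\,\phi\Big(x-\frac K2\Big)\Big)=x+\log(1+e^{-x-\Lambda})-\log(1+e^{x-K-\Lambda}).$$
The function $\mathsf C$ is increasing. It satisfies $\mathsf C(x)\le x+e^{-\Lambda}$ for $x\ge0$, and $\mathsf C(x)\ge x-e^{-\Lambda}$ for $x\le K$.

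Suppose (5) holds at all successors with error $\eta\ge0$ in place of $1$. By (1), for both open and closed actions,
$$t\big(\bar\xi_a-1+\kappa(u_a)\big)-\eta\le X_a\le t\bar\xi_a+\eta.$$
The lower endpoint is at most $K$ and the upper endpoint is nonnegative. So applying $\mathsf C$ worsens each bound by at most $e^{-\Lambda}$.

Now add $\phi^{-1}(\theta_a)$, using (3). By (2), we may replace $g_a+\bar\xi_a$ by $\xi(y)$ in the lower bound. The lower endpoint is again at most $K$ and the upper one is again nonnegative. Applying $\mathsf C$ once more gives
$$t\big(\xi(y)-1+\kappa(u_a)\big)-\eta-3e^{-\Lambda}\le Z_a\le t(g_a+\bar\xi_a)+\eta+3e^{-\Lambda}.$$

For the upper bound on $G$, use $G\le\min_aZ_a$ and (2). For the lower bound, (1) and (4) give
$$\sum_ae^{-t\kappa(u_a)}\le e^{-t\kappa(u)}(1+Ae^{-\Lambda}).$$
Each level therefore adds at most $(A+3)e^{-\Lambda}$ to the error. There are at most $H+2$ levels, which proves (5).

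**Step 5: truncation.** Write $G(y_0,0)=\sum_jG_jw^j$. Its imaginary part is bounded by $\pi/2$, so $|G_j|\le\pi e^{-j/D_1}$ for $j\ge1$. With $D_2=\lceil D_1\log(\pi D_1)\rceil$, the sum $\tilde G=\sum_{j\le D_2}G_j$ is within $1$ of the value at $w=1$.

**Step 6: a program for $\tilde G$.** A *graded program* outputs a random monomial $vw^j$, where $j$ is at least the total price paid. Put $\varrho=1/100$. Write $\|f\|\le x$ if some graded program satisfies $\mathbb E[vw^j]=f(w)$ for $|w|\le\varrho$, and always has $|v|\varrho^j\le x$. Four rules apply.

- Bounds multiply under products, by running the programs independently.
- Bounds add under convergent sums. Select a term with probability proportional to its bound, and divide its output by that probability.
- If $\theta$ is the mean of a program of cost at most $\ell$, then $\|w^\ell\theta\|\le(e\varrho)^\ell\le3\varrho$.
- If $\|f(y')\|\le x$ for every successor under action $a$, and $\ell\ge B_a(y)^\sigma$, then $\|w^\ell\,\mathbb Ef(y')\|\le\varrho x$. Here the factor $w^\ell$ pays for the call.

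We show by induction that
$$G(y,u)=\frac{K(u)}2-\log A+w^{\ell(u)}G^\flat,\qquad\|G^\flat\|\le1.\tag{6}$$
By the hypothesis and the last rule, $X_a-K/2$ is a known real constant plus a function with bound $\varrho$. The Taylor coefficients of $\phi$ at any real point have modulus at most $1$, by Cauchy's estimate. Thus $\|\phi(X_a-K/2)\|\le2$. It follows that $\|\Gamma_a\|\le2\varrho$ and $\|\theta_a\Gamma_a\|\le6\varrho^2$.

Expanding geometric series, the functions
$$N_a=\omega\,\frac{w^\ell\theta_a+w^\ell\Gamma_a}{1+\theta_a\Gamma_a},\qquad N=\frac1A\sum_a\frac{2N_a}{1+w^\ell N_a}$$
satisfy $\|N_a\|\le10\varrho$ and $\|N\|\le40\varrho$. Since $e^{-\phi^{-1}(z)}=(1-z)/(1+z)$,
$$G(y,u)=K/2-\log A-\log(1-w^\ell N).$$
Expanding the logarithm proves (6).

Run the resulting graded program for $G(y_0,0)$, and output $v\mathbf 1\{j\le D_2\}$. If the price is about to exceed $D_2$, stop and output $0$, since then $j>D_2$. This program has mean $\tilde G$ and cost at most $CD_2$.

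**Step 7: iteration.** Define
$$U'(y_0)=U(y_0)-\Delta\,\frac{\tilde G-2}{t(0)}.$$
By (5) and Step 5,
$$0\le U'-V\le\Delta\Big(1-\kappa(0)+\frac4{t(0)}\Big)\le\Delta\Big(1-\frac{\kappa(0)}2\Big).$$
This holds at every $y_0$, and $U'$ has a program with multiplier $\mu'\le H^C\mu\log\mu$.

Start from $U\equiv H+1$, with $\Delta=\mu=H+1$. After $O(H^\beta\log H)$ rounds we have $\Delta<\epsilon$ and $\log\mu=O(H^\beta\log^2H)$. ∎

### B.2 Assigning Budgets to an Environment

A *cell* is a triple $i=(h,s,a)$. A sample from it is its reward together with a next state, or only its reward if $h=H$. Add a root cell $i_0$ at step $0$, whose sample is $(0,s_1)$ with $s_1\sim p_0$, and put $Q^*(i_0)=v^*$. Let $d_i$ be the probability that the uniform policy visits $i$, with $d_{i_0}=1$. Only cells with $d_i>0$ occur below.

Let $F(x)=J_1(2\sqrt x)^2/x$, where $J_1$ is the Bessel function. The bound $|J_1(z)|\le\min\{z/2,1\}$ for $z\ge0$ gives $0\le F(x)\le\min\{1,1/x\}$.

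For $j\ge0$, a *trial* $(i,j)$ has *charge* $2^j$. It fails with probability $F(2^jSd_i)$, and otherwise returns a sample from $i$. A *world* fixes independent outcomes for all trials.

To *read* cell $i$, perform its trials in order until one succeeds. The total charge $\tau_i$ is independent of the returned sample. With $\nu=Sd_i$, considering only the last two failures gives
$$\mathbb E\tau_i\le3+\sum_{j\ge2}2^j\min\{1,8/(2^j\nu)^2\}\le3+12/\nu.$$

Within one world, define the *load* by $\mathcal L_i=\tau_i$ at step $H$, and by $\mathcal L_i=\tau_i+\sum_a\mathcal L_{(h+1,s',a)}$ earlier, where $s'$ is the state read at $i$. A cell at step $h$ appears in the load of $i_0$ with expected multiplicity $A^hd_i$. Hence
$$\mathbb E\mathcal L_{i_0}\le\sum_{h=0}^HA^h(3+12A)\le27A^{H+1}.\tag{7}$$
One can determine $\min\{\mathcal L_i,b\}$ with charge at most $b$: explore the tree, and stop before any trial that would exceed $b$. Define $\psi(i,b)=\mathbb E\min\{\mathcal L_i/b,1\}$, with $\psi(i,0)=1$.

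**The budgeted process.** Put $m=\lceil(4AH^2/\epsilon)^2\rceil$. The initial state has budget $B_0$, all assigned to one action representing $i_0$. An open action representing cell $i$, with share $b$, works as follows.

1. Read $i$ in a fresh world, with charge limited to $b$. On failure, give reward $0$ and move to a state whose shares are all zero. On success, give the sampled reward. At step $H$, also move to a state whose shares are all zero.
2. Otherwise let $s'$ be the sampled state, and put $i_a=(h+1,s',a)$. For each $a$, sample $\min\{\mathcal L_{i_a},b\}$ in $m$ fresh worlds. This gives an empirical version $\hat\psi(i_a,\cdot)$ on $[0,b]$.
3. By a fixed rule, choose shares with sum $b$ that minimise $\max_a\hat\psi(i_a,B_a)$. Move to a state with these shares, whose actions represent the cells $i_a$.

Only finitely many states are reachable. A call with share $b$ uses at most $W=1+Am$ worlds, with charge at most $b$ in each.

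**Lemma 5 (budgeting).** The optimal value of this process lies in $[v^*-2\epsilon,v^*]$.

*Proof.* Fix $s'$ and $b$, and let $\bar\psi=\mathbb E\min\{\sum_a\mathcal L_{i_a}/b,1\}$, with all loads in one world. We first show that some split of $b$ has $\max_a\psi(i_a,b_a)\le\bar\psi$.

This is trivial if $\bar\psi=1$. Otherwise let $b_a$ be the least number with $\psi(i_a,b_a)\le\bar\psi$. It exists and is positive, because $\psi(i_a,\cdot)$ is continuous and nonincreasing. If $\sum_ab_a>b$, scale these numbers down to $b_a'$ with sum $b$. Then
$$b\bar\psi\ge\sum_a\mathbb E\min\{\mathcal L_{i_a},b_a'\}=\sum_ab_a'\,\psi(i_a,b_a')>b\bar\psi,$$
a contradiction. So $\sum_ab_a\le b$, and we may distribute any remainder arbitrarily.

We have $\psi(i,x)=x^{-1}\int_0^x\Pr(\mathcal L_i>z)\,dz$. Its uniform estimation error is therefore at most that of the empirical distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality, the latter has mean at most $2/\sqrt m$. The chosen shares thus satisfy
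$$\mathbb E\max_a\psi(i_a,B_a)\le\bar\psi+4A/\sqrt m\le\bar\psi+\epsilon/H^2.$$

Let $\mathrm{loss}(i,b)$ be $Q^*(i)$ minus the optimal value of taking $i$ with share $b$. It is nonnegative, and
$$\mathrm{loss}(i,b)\le H\Pr(\tau_i>b)+\Pr(\tau_i\le b)\,\mathbb E\max_a\mathrm{loss}(i_a,B_a).$$
The last term is absent at step $H$. Also, since $\tau_i$ is independent of the subsequent load,
$$\psi(i,b)\ge\Pr(\tau_i>b)+\Pr(\tau_i\le b)\,\mathbb E_{s'}\bar\psi.$$
Backward induction gives $\mathrm{loss}(i,b)\le H\psi(i,b)+(H-h)\epsilon/H$. At the root, (7) gives $H\psi(i_0,B_0)\le\epsilon$. ∎

Together, Lemmas 4 and 5 give a program with mean within $3\epsilon$ of $v^*$. Its cost is at most
$$D=\exp(CH^\beta\log^2H)\,B_0^\sigma.$$

### B.3 Running the Program on Episodes

**Lemma 6 (simulation).** There is a constant $C_2$ such that, if $H^{C_2}D^2\le\log S$, this program's mean can be estimated within $\epsilon$, with probability at least $0.8$, from $H^{C_2}D^2S/\log S$ episodes of the uniform policy.

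*Proof.* **An unbiased trial.** Let $L_N(x)=\sum_k\binom Nk(-x)^k/k!$ be the Laguerre polynomials. They are orthonormal for $e^{-x}dx$ on $[0,\infty)$. For $t\ge1$, define
$$f_t(N)=\frac1t\int_0^tL_N(x)\,dx.$$
Then $f_t(0)=1$. Bessel's inequality, applied to $e^x\mathbf 1_{[0,t]}(x)/t$, gives
$$\sum_{N\ge0}f_t(N)^2\le e^t.\tag{8}$$
For $N\sim\mathrm{Poi}(\lambda)$, the identity $\mathbb E\binom Nk=\lambda^k/k!$ yields
$$\mathbb Ef_t(N)=\sum_{k\ge0}\frac{(-t\lambda)^k}{k!\,(k+1)!}=\frac{J_1(2\sqrt{t\lambda})}{\sqrt{t\lambda}}.$$
For two independent counts, $\hat F=f_t(N)f_t(N')$ therefore has mean $F(t\lambda)$. It equals $1$ if both counts vanish. By (8) and $\max_k\Pr(N=k)\le\lambda^{-1/2}$,
$$|\hat F|\le e^t,\qquad\mathbb E|\hat F|\le e^t\lambda^{-1/2}.\tag{9}$$

**The data.** A call has *level* $l$ if its share lies in $[2^l,2^{l+1})$. The program makes at most $D2^{-l/2}$ calls of level $l$. Reserve $W\lfloor D2^{-l/2}\rfloor$ worlds for them, and put
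$$n=\frac{1000\,WDS}{\log S},\qquad n_l=2^{l/2}n.$$
For each reserved world of level $l$, each step $h$ and each $j\le\log_2B_0$, collect two independent batches of $\mathrm{Poi}(n_l)$ uniform episodes. Use only their step-$h$ samples. The expected total number of episodes is at most $H^CD^2S/\log S$.

A *site* is a trial $(i,j)$ in a reserved world. By Poisson splitting, different sites have independent data. Each has two counts of mean $\lambda=n_ld_i$, with i.i.d. samples from cell $i$. Take $t=2^jS/n_l$, so that $\mathbb E\hat F=F(2^jSd_i)$.

Put $q=WD^2$. For large enough $C_2$, the hypothesis ensures that $S$ is large and
$$S^{0.9}\le n_l\le S,\qquad D\le\frac{\log S}{200},\qquad(qA)^{H+1}\le S^{0.01}.$$
In particular, $t\ge1$.

**One run.** Run the program, implementing its calls as in Section B.2. At each new site, toss a fair coin.

- On tails, declare failure and record weight $2\hat F$.
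- On heads, return a uniformly chosen sample from the site and record weight $2(1-\hat F)$. If the site is empty, this weight is zero, so stop with output $0$.

A site needed again keeps its recorded outcome and contributes no further weight. Let $Y$ be the program's output times all recorded weights. None of this requires knowing $d_i$.

At a fresh site, the expected weighted law of the response is exactly the law of a trial. Hence $\mathbb EY$ is the program's mean.

A call with share $b$ contributes at most $WbS/n_l\le W\sqrt{2b}\,S/n$ to the sum of the parameters $t$. Over all calls, $\sum\sqrt b\le D$. Each weight has modulus at most $e^{3t}$, so
$$|Y|\le\exp\big(D+3\sqrt2\,WDS/n\big)\le M:=S^{0.01}.$$
Moreover, a run visits at most $W\sum b\le q$ sites.

Let $\rho_\iota$ be the probability of visiting site $\iota$, and let $\nu(i)$ be the expected number of visited sites at cell $i$. A cell at step $h+1$ can be visited only after its state has been returned at step $h$. Thus
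$$\nu(h+1,s',a)\le q\sum_{i\text{ at step }h}\nu(i)\,p(s'\mid i).$$
The probabilities $d_i$ satisfy this recursion with equality and with $1/A$ in place of $q$. By induction, every site $\iota$ at cell $i$ has
$$\rho_\iota\le(qA)^{H+1}d_i\le S^{0.01}d_i.\tag{10}$$

**The variance.** Our estimator is $\bar Y=\mathbb E[Y\mid\text{data}]$. Its variance is $\operatorname{Cov}(Y,Y')$, where $Y'$ is a second run on the same data with independent randomness. Call a site *light* if $d_i<S^{-1/2}$, and *heavy* otherwise. Heavy sites have $\lambda\ge S^{0.4}$.

Assign in advance the response $(\hat F,X)$ that each site would give to the first run, and the response $(\hat F,X')$ that it would give to the second. Given a total count $k\ge1$, the two runs select the same observation with probability $1/k$. Otherwise $X'$ is an independent draw from the cell.

Using that independent draw together with fresh counts, we obtain a response $(\tilde F,\tilde X)$ with the correct law. It is independent of $(\hat F,X)$, and $\Pr(\tilde X\ne X')=O(1/\lambda)$. Do this independently at all sites.

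Let $Y''$ use the second run's coins and responses, except that it uses $(\tilde F,\tilde X)$ at sites visited by the first run. Conditional on the first run, these responses are independent and have their original laws. So the run producing $Y''$ is an independent copy of the first, and
$$\operatorname{Var}\bar Y\le M\,\mathbb E|Y'-Y''|.$$

Consider two bad events: the runs producing $Y$ and $Y''$ share a light site, or $\tilde X\ne X'$ at a heavy site visited by the first run. Whether a run visits a site is independent of that site's responses. By (10) and $\sum_\iota\rho_\iota\le q$, the bad events have total probability at most
$$\sum_{\iota\text{ light}}\rho_\iota^2+O(qS^{-0.4})=O(qS^{-0.4}).$$

Outside these events, $Y'$ and $Y''$ follow the same path. Their weights differ only at heavy sites visited by the first run. Telescoping the products bounds $|Y'-Y''|$ by $2M\sum|\hat F-\tilde F|$ over those sites. By (9) and $e^t\le M$, this has mean at most $4qM^2S^{-0.2}$. Consequently,
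$$\operatorname{Var}\bar Y=O(qM^3S^{-0.2})=O(S^{-0.1}).$$

By Chebyshev's inequality, the error exceeds $\epsilon$ with probability at most $0.1$. Abandon the procedure if the Poisson batches require more than ten times their expected size. This adds failure probability at most $0.1$. ∎

**Completing the proof.** Lemmas 4–6 estimate $v^*$ within $4\epsilon$ with probability at least $0.8$. A further $O(H^2/\epsilon^2)$ episodes estimate $v(\hat\pi)$ within $\epsilon$ with probability at least $0.9$. By Lemma 1, the difference estimates $\mathcal R(\hat\pi)$ within $5\epsilon$ with probability at least $0.7$. Finally,
$$H^{C_2}D^2=\exp\big(O(H^\beta\log^2H)\big)\,A^{(1+\alpha/2)H}\le CA^{(1+\alpha)H},$$
because $\beta<1$. Replacing $\epsilon$ by $\epsilon/5$ proves Theorem 2. ∎

## Appendix C. Proof of Corollary 4

For part 1, use
$$\frac1T\sum_{t=1}^T\Big[\max_a\hat Q_1(s_1^t,a)-\sum_{h=1}^Hr_h^t\Big].$$
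Replacing $\hat Q$ by $Q^*$ changes this by at most $\epsilon_Q$. The resulting summands are independent, lie in $[-H,H]$, and have mean $\mathcal R(\hat\pi)$ by Lemma 1. Hoeffding's inequality gives the claim.

For part 2, multiply all rewards in Theorem 1 by $2\epsilon_Q$. Every optimal action value then lies in $[0,2\epsilon_Q]$. Thus $\hat Q\equiv\epsilon_Q$ is a valid approximation under both priors, and reveals nothing.

With probability at least $0.99$, the risk is $0$ under the first prior and at least $2(1-\delta)\epsilon_Q$ under the second. An auditor with the stated accuracy would identify each prior with probability at least $2/3-0.01$, by comparing its output with $(1-\delta)\epsilon_Q$. This contradicts part 3 of Theorem 1. ∎
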